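# A Short Proof of the Single-Trajectory Sample Complexity of Anchored Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

A near-optimal policy for a weakly communicating average-reward MDP can be learned from a single trajectory without estimating the transition kernel. Lee, Ryu, and Aggarwal showed that their method SAVIC does so with $\widetilde O(1/\varepsilon^2)$ transitions. Their proof extracts independent samples at return times, invokes a theorem on multiple cover times, and imports an analysis made for generative models. We give a short, self-contained proof for the same algorithm, parameters, and guarantee. The estimation error is treated as a martingale in the time of the trajectory. The Bellman residual and the sample count then follow from one deterministic induction.

## 1 Introduction

In an average-reward Markov decision process (MDP), a policy is judged by its long-run reward per step. Learning such a policy from one trajectory raises difficulties that a simulator avoids: observations are dependent, some states are visited rarely, and transient states eventually stop being visited. Lee, Ryu, and Aggarwal [1] overcame these difficulties for all weakly communicating MDPs. Their main theorem [1, Theorem 3.3] states that SAVIC finds an $\varepsilon$-optimal policy with high probability from

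$$
\widetilde O\left(t_{\rm hit}+\frac{t_{\rm cov}\|Q^\star\|_{\rm sp}}{\varepsilon}+\frac{\|Q^\star\|_{\rm sp}^2}{d_{\min}\,\varepsilon^2}\right)
$$

transitions. Here $t_{\rm hit}$, $t_{\rm cov}$, and $d_{\min}$ describe the behavior policy and are defined in Section 2.

**Contribution.** We reprove this theorem in full, using only textbook facts (see Table 1). Three observations shorten the argument.

First, SAVIC decides what function to evaluate at the next state before seeing that state, and its batch rule bounds the total squared span of these functions on every path. One maximal inequality therefore covers all rounds, whether or not their batches fill up.

Second, the limiting distributions of every policy are supported on the recurrent class. One identity thus turns a residual bound on that class into a guarantee at all states.

Third, a single crude bound on the iterates is enough for the stated parameters. With it, the recursion for the increments has an exact solution, which controls both accuracy and cost.

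The other two methods of [1], SAVIC+ and SCPMA, are not considered here.

| Step | Proof in [1] | This paper |
|---|---|---|
| Collecting samples | Hitting and covering bounds, and the $k$-cover time theorem of [3] | One window argument (Lemma 2.1) |
| Estimation error | I.i.d. samples at return times, a Hoeffding bound for truncated batches, then a second induction over rounds | One supermartingale (Lemma 2.2) |
| Transient states | Block-matrix comparison with a restricted MDP, a performance-difference formula, and approximation by positive policies | One identity (Lemma 3.1) |
| Residual and cost | Taken from the proof of [2, Theorem 3.2] | One induction, given in full (Appendix B.3) |

*Table 1: Ingredients of the two proofs. Both analyze the same algorithm under the same hypotheses. No result of [1], [2], or [3] is assumed in this paper.*

### 1.1 Prior works

**Average-reward MDPs.** With a generative model, the optimal span-based sample complexity was obtained by Zurek and Chen [4]. The model-free method of Lee, Bravo, and Cominetti [2], on which SAVIC is built, depends quadratically on the span. That dependence has since been improved under generative access by more elaborate algorithms [5, 6]. Wang [7] studies a single trajectory on which the learner directs the exploration. The works closest to ours are [1] and [2], and we know of no other proof of the theorem of [1].

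**Anchored value iteration.** Anchoring is due to Halpern [8]. Bounding its residual through successive increments is the method of Sabach and Shtern [9]. It was combined with recursive sampling [10] in [2], which also uses the fact that a sample average cannot increase the span. Our induction is a simplified form of that argument. Kaya et al. [11] treat general nonexpansive maps along ergodic trajectories, at cost $\widetilde O(\varepsilon^{-3})$. Bracketing the gain by the extreme entries of a Bellman residual goes back to Odoni [12]; see also [2, Proposition 2.1].

**Sampling along a trajectory.** Restarting Markov's inequality in successive windows is classical [13, Chapter 2] and is used in [1] for the hitting time. Estimating the time of the $m$-th visit by mean return times also underlies [3]. The supermartingale in Lemma 2.2 is the standard one for Azuma–Hoeffding bounds; see [14].

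### 1.2 Preliminaries and notations

**Average reward.** Let $(\mathcal S,\mathcal A,P,r)$ be a finite MDP. Policies are stationary and may be randomized. We write $Ph(s,a)=\sum_{s'}P(s'|s,a)h(s')$ and $\|v\|_{\rm sp}=\max v-\min v$.

A policy $\pi$ induces the matrix $P^\pi((s,a),(s',a'))=P(s'|s,a)\pi(a'|s')$. Its Cesàro limit $P^\pi_\star$ is stochastic and satisfies $P^\pi_\star P^\pi=P^\pi_\star$. The gain is $J^\pi=P^\pi_\star r$, and $J^\star=\max_\pi J^\pi$. A policy is $\varepsilon$-optimal when $\|J^\star-J^\pi\|_\infty\le\varepsilon$.

**MDP class.** The MDP is assumed throughout to be *weakly communicating*. That is, there is a set $\mathcal R\subseteq\mathcal S$ such that any state of $\mathcal R$ can be reached from any other under some policy, and the states outside $\mathcal R$ are transient under every policy.

**Value iteration.** The Bellman operators are

$$
\mathbf TQ=r+P\max_aQ(\cdot,a),\qquad \mathbf T^\pi Q=r+P^\pi Q\le \mathbf TQ .
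$$

We have

$$
\|\mathbf TQ-\mathbf TQ'\|_{\rm sp}\le\Big\|\max_aQ(\cdot,a)-\max_aQ'(\cdot,a)\Big\|_{\rm sp}\le\|Q-Q'\|_{\rm sp},\tag{1}
$$

because the entries of each difference lie between the extreme entries of the next one.

**Fact 1** ([15, Chapters 8–9]). *In a weakly communicating MDP, $J^\star$ is constant and the equation $\mathbf TQ^\star=Q^\star+J^\star$ has a solution.*

We fix any solution $Q^\star$ and put $H=\|Q^\star\|_{\rm sp}$.

**Probability.** Besides Markov's inequality and the strong Markov property, we use three standard facts.

**Fact 2** (Kac's formula [16, Chapter 1]). *In a finite irreducible chain with stationary distribution $d$, the mean return time to $x$ is $1/d(x)$.*

**Fact 3** (Hoeffding's lemma [17]). *If $Y$ has mean zero and lies in an interval of length $w$, then $\mathbb E e^{\lambda Y}\le e^{\lambda^2w^2/8}$ for all real $\lambda$.*

**Fact 4** (Ville's inequality [18]; see [14]). *A nonnegative supermartingale started at $1$ ever reaches the level $y>0$ with probability at most $1/y$.*

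## 2 Visits and Noise along a Single Trajectory

In this section, we state the two probabilistic estimates that the proof needs. Both are proved in Appendix A. Fix a behavior policy $\pi_b$ with $\pi_b(a|s)>0$ for all $(s,a)$, and let $x_t=(s_t,a_t)$ be its trajectory from an arbitrary start.

### 2.1 The recurrent class

A transition that is possible under some policy is possible under $\pi_b$. Hence $\mathcal R$ lies in one communicating class of the chain $(s_t)$. This chain has a recurrent class, which contains no state outside $\mathcal R$ and therefore equals $\mathcal R$. Recurrent classes are closed and $\pi_b$ plays every action, so no action leads out of $\mathcal R$.

It follows that $\mathcal X=\mathcal R\times\mathcal A$ is closed and irreducible for the chain $(x_t)$. It also follows that $\mathbf T$ and $\mathbf T^\pi$ act on $\mathbb R^{\mathcal X}$, where (1) and the equation of Fact 1 remain true.

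Let $N=|\mathcal X|$, and let $d_{\min}$ be the smallest stationary probability of $(x_t)$ on $\mathcal X$. As in [1], define

$$
t_{\rm hit}=\max_{x\in\mathcal S\times\mathcal A}\mathbb E_x\min\{t\ge0:x_t\in\mathcal X\},\qquad
t_{\rm cov}=\max_{x\in\mathcal X}\mathbb E_x\min\big\{t\ge1:\{x_0,\dots,x_{t-1}\}=\mathcal X\big\}.
$$

For $m\ge1$, put $\mu(m)=t_{\rm cov}+(m-1)/d_{\min}$, so that $\mu(m)\ge1$.

### 2.2 Escaping, covering, and revisiting

**Lemma 2.1.** *For integers $\ell,m\ge1$, each of the following fails with probability at most $e^{-\ell}$.*

- *(a) From any start, $x_t\in\mathcal X$ for all $t\ge\lceil et_{\rm hit}\rceil\ell$.*
- *(b) From any start in $\mathcal X$, the first $\lceil et_{\rm cov}\rceil\ell$ pairs of the trajectory include all of $\mathcal X$.*
- *(c) From any start in $\mathcal X$, a fixed $x\in\mathcal X$ occurs at least $m$ times among the first $\lceil e\mu(m)\rceil\ell$ pairs.*

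### 2.3 Concentration without independent samples

Given the past, $s_{t+1}$ has law $P(\cdot|x_t)$. This alone gives the concentration we need.

**Lemma 2.2.** *Start the trajectory in $\mathcal X$. Let $f_t:\mathcal R\to\mathbb R$ be determined by $x_0,\dots,x_t$, and suppose that $\sum_t\|f_t\|_{\rm sp}^2\le V$ on every path, for a constant $V>0$. Put*

$$
Z_t=\sum_{u<t}\big(f_u(s_{u+1})-Pf_u(x_u)\big).
$$

*Then, for every $z>0$,*

$$
\mathbb P\big(|Z_t|\ge z\text{ for some }t\big)\le2e^{-2z^2/V}.
$$

## 3 Stochastic Anchored Value Iteration Revisited

In this section, we recall SAVIC and state its guarantee. The proofs are in Appendix B.

### 3.1 Framework overview

The method has three stages. It lists the recurrent states, runs value iteration anchored at $0$ while estimating only the change in the Bellman update, and slightly randomizes the greedy policy.

> **Algorithm 1: SAVIC$(n_{\rm esc},n_{\rm rec},n,\{t_k\},\xi,\delta)$, from [1].**
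>
> **Stage 1.** Take $n_{\rm esc}+n_{\rm rec}+1$ steps, and let $R$ be the set of the last $n_{\rm rec}$ states reached. Set $T^{-1}=r$ on $R\times\mathcal A$, set $h^{-1}=0$ on $R$, and put
> $$\eta=\ln\big(8|R||\mathcal A|(n+1)/\delta\big),\qquad c_k=5(k+2)\ln^2(k+2).$$
>
> **Stage 2.** In round $k=0,\dots,n$, compute
> $$Q^k=\tfrac{k}{k+2}T^{k-1},\qquad h^k=\max_aQ^k(\cdot,a),\qquad d^k=h^k-h^{k-1},$$
> $$m_k=\max\big\{\lceil\eta c_k\|d^k\|_{\rm sp}^2/\xi^2\rceil,1\big\}.$$
> Take $t_k+1$ further steps. For $x\in R\times\mathcal A$, let $D^k(x)$ be the sum of $d^k(s_{t+1})/m_k$ over the first $m_k$ times $t$ in this round with $x_t=x$, or over all such times if there are fewer. Set $T^k=T^{k-1}+D^k$.
>
> **Stage 3.** Let $\pi^n$ be greedy for $Q^n$ on $R$, and put $C=1/\big((|\mathcal A|+1)(\|Q^n\|_\infty+1)\big)$. Return the policy $\hat\pi$ that is uniform outside $R$ and satisfies
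> $$\hat\pi(a|s)=\frac{\pi^n(a|s)+\xi C}{1+|\mathcal A|\xi C}\qquad(s\in R).$$

Runs with $R\ne\mathcal R$ will be counted as failures, so any convention for $d^k$ outside $R$ will do.

For accuracy $\varepsilon$ and confidence parameter $\delta\in(0,1)$, with $0<\varepsilon\le1\le H$, the parameters of [1] are

$$
\begin{gathered}
\xi=\frac{\varepsilon}{16},\qquad n=\Big\lceil\frac{32H}{\varepsilon}\Big\rceil,\qquad
n_{\rm esc}=\lceil et_{\rm hit}\rceil\Big\lceil\ln\frac4\delta\Big\rceil,\qquad
n_{\rm rec}=\lceil et_{\rm cov}\rceil\Big\lceil\ln\frac4\delta\Big\rceil,\\
t_k=\Big\lceil e^2\big(\ln(|R||\mathcal A|)+e\big)\mu(m_k)\Big\rceil L,\qquad\text{where } L=\Big\lceil\ln\frac{4(n+1)}\delta\Big\rceil .
\end{gathered}\tag{2}
$$

The algorithm estimates no values at transient states. The next lemma shows that it does not need to.

**Lemma 3.1.** *Let $Q\in\mathbb R^{\mathcal X}$ and $\zeta\ge0$. Let $\pi$ be any policy with $\sum_a\pi(a|s)Q(s,a)\ge\max_aQ(s,a)-\zeta$ for all $s\in\mathcal R$. Then*

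$$
\|J^\star-J^\pi\|_\infty\le\|\mathbf TQ-Q\|_{\rm sp}+\zeta,
$$

*where the left side is taken over $\mathcal S\times\mathcal A$ and the span over $\mathcal X$.*

### 3.2 Sample complexity in weakly communicating MDPs

Randomness enters the analysis only through the following proposition.

**Proposition 3.2.** *Run SAVIC with the parameters (2). With probability at least $1-\delta$, we have $R=\mathcal R$ and*

$$
\|D^k\|_{\rm sp}\le\|d^k\|_{\rm sp},\qquad\|T^k-\mathbf TQ^k\|_{\rm sp}\le\xi\qquad(0\le k\le n).\tag{3}
$$

The second inequality in (3) keeps the iterates within $O(H)$ of $Q^\star$ in span. The first then forces $\|d^k\|_{\rm sp}=O(H/k)$, which makes both the final residual and the batches small. This gives the main theorem of [1].

**Theorem 3.3.** *Let the MDP be weakly communicating, let $0<\varepsilon\le1\le\|Q^\star\|_{\rm sp}$, and let $\delta\in(0,1)$. Run SAVIC with the parameters (2). With probability at least $1-\delta$, its output satisfies $\|J^\star-J^{\hat\pi}\|_\infty\le\varepsilon$, and the number of transitions used is at most*

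$$
n_{\rm esc}+n_{\rm rec}+1+9(\ln N+e)L\left((n+1)t_{\rm cov}+\frac{80\,\eta\,n^2\ln^3(n+2)}{d_{\min}}\right).\tag{4}
$$

*Suppressing factors polylogarithmic in $N$, $H/\varepsilon$, and $1/\delta$, this is*

$$
\widetilde O\left(t_{\rm hit}+\frac{t_{\rm cov}\|Q^\star\|_{\rm sp}}{\varepsilon}+\frac{\|Q^\star\|_{\rm sp}^2}{d_{\min}\,\varepsilon^2}\right).
$$

## 4 Conclusion

The single-trajectory guarantee for SAVIC follows from a window argument, a supermartingale, a stationarity identity, and one induction. The proof also shows that the algorithm can be trimmed in two places. The randomization in Stage 3 is unnecessary: by (8) below and Lemma 3.1 with $\zeta=0$, every policy that is greedy for $Q^n$ on $\mathcal R$ is $9\varepsilon/16$-optimal on the same event. In addition, Appendix B.2 needs only $t_k\ge\lceil e\mu(m_k)\rceil(\lceil\ln N\rceil+L)$, so the product of two logarithms in the round length can be replaced by their sum. We have not examined whether the policy-based method of [1] admits an equally short analysis.

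## A Omitted proofs in Section 2

### A.1 Proof of Lemma 2.1

Let $\tau$ be the time needed to hit $\mathcal X$, to cover $\mathcal X$, or to see $x$ a total of $m$ times, respectively. From every allowed start, its mean is at most $u=t_{\rm hit}$, $t_{\rm cov}$, or $\mu(m)$. For (a) and (b) this is the definition. For (c), the first visit to $x$ occurs by the cover time, and each of the next $m-1$ returns takes mean time at most $1/d_{\min}$ by Fact 2. We may assume $u>0$, since (a) is trivial when $t_{\rm hit}=0$.

Consider $\ell$ consecutive disjoint windows of $\lceil eu\rceil$ pairs each. By Markov's inequality applied to $\tau$, a window fails to complete the task by itself with probability at most $1/e$, conditionally on the history through its first pair. Hence all $\ell$ windows fail with probability at most $e^{-\ell}$. One successful window gives the claim, where in (a) we use that $\mathcal X$ is closed. ∎

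### A.2 Proof of Lemma 2.2

Given $x_0,\dots,x_t$, the increment $Z_{t+1}-Z_t$ has mean zero and lies in an interval of length $\|f_t\|_{\rm sp}$. By Fact 3,

$$
W_t=\exp\Big(\lambda Z_t-\frac{\lambda^2}{8}\sum_{u<t}\|f_u\|_{\rm sp}^2\Big)
$$

is a supermartingale with $W_0=1$. Take $\lambda=4z/V$. Then $Z_t\ge z$ implies $W_t\ge e^{2z^2/V}$, and by Fact 4 this ever happens with probability at most $e^{-2z^2/V}$. The same argument applies to $-Z_t$. ∎

## B Omitted proofs in Section 3

### B.1 Proof of Lemma 3.1

Let $\sigma$ be any policy and $\nu$ any row of $P^\sigma_\star$. Then $\nu$ is a probability vector with $\nu P^\sigma=\nu$. It is supported on $\mathcal X$, because the states outside $\mathcal R$ are transient under $\sigma$. The corresponding entry of $J^\sigma$ is therefore

$$
\nu r=\nu(r+P^\sigma Q-Q)=\nu(\mathbf T^\sigma Q-Q).
$$

Since $\mathbf T^\sigma Q\le\mathbf TQ$ for every $\sigma$, we get $J^\star\le\max_{\mathcal X}(\mathbf TQ-Q)$. Since $\mathbf T^\pi Q\ge\mathbf TQ-\zeta$, we get $J^\pi\ge\min_{\mathcal X}(\mathbf TQ-Q)-\zeta$. Subtracting proves the lemma. ∎

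### B.2 Proof of Proposition 3.2

*Stage 1 finds $\mathcal R$.* Apply Lemma 2.1(a) at time $0$ and Lemma 2.1(b) at time $n_{\rm esc}+2$, when the first state is recorded, both with $\ell=\lceil\ln(4/\delta)\rceil$. They give $R=\mathcal R$ except with probability $\delta/2$. From now on, condition on a history of Stage 1 with $R=\mathcal R$. Its last state belongs to $R$, so Stage 2 starts in $\mathcal X$.

*The batches fill up.* Now take $\ell=\lceil\ln N\rceil+L$. Since $\mu(m_k)\ge1$ and $L\ge1$,

$$
\lceil e\mu(m_k)\rceil\,\ell\le e^2\mu(m_k)\,(\ln N+e)L\le t_k .
$$

Both $m_k$ and $t_k$ are known when round $k$ begins, so Lemma 2.1(c) applies conditionally at that time. By a union bound, every round $k$ visits every $x\in\mathcal X$ at least $m_k$ times, except with probability $N(n+1)e^{-\ell}\le\delta/4$.

*The noise stays small.* Fix $x\in\mathcal X$. Let $f_t=d^k/m_k$ if $t$ is one of the first $m_k$ visits to $x$ in round $k$, and let $f_t=0$ at all other times. Then $f_t$ is determined by the trajectory through $x_t$. On every path, including those with unfilled batches, the definition of $m_k$ gives

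$$
\sum_t\|f_t\|_{\rm sp}^2\le\sum_{k=0}^n\frac{\|d^k\|_{\rm sp}^2}{m_k}\le\frac{\xi^2}{\eta}\sum_{k\ge0}\frac1{c_k}\le\frac{\xi^2}{2\eta}.
$$

The last step is the integral test, $\sum_k1/c_k\le\frac15\big(\frac1{2\ln^22}+\frac1{\ln2}\big)<\frac12$. Apply Lemma 2.2 with $z=\xi/2$ and $V=\xi^2/(2\eta)$. It gives $|Z_t|<\xi/2$ for all $t$ and all $x$, except with probability $2Ne^{-\eta}\le\delta/4$.

With probability at least $1-\delta$, none of these three exceptions occurs. In that case each entry of $D^k$ is an average of values of $d^k$, which gives the first inequality in (3). Moreover, the value of $Z$ for the pair $x$ at the end of round $k$ is

$$
\sum_{j=0}^k(D^j-Pd^j)(x)=(T^k-r-Ph^k)(x)=(T^k-\mathbf TQ^k)(x).
$$

All these values lie in $[-\xi/2,\xi/2]$, which gives the second inequality. ∎

### B.3 Proof of Theorem 3.3

Work on the event of Proposition 3.2; the rest is deterministic. We restrict $Q^\star$ to $\mathcal X$, where its span is at most $H$. By (1) and Fact 1,

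$$
\|\mathbf TQ-Q^\star\|_{\rm sp}\le\|Q-Q^\star\|_{\rm sp}\qquad\text{for all }Q\in\mathbb R^{\mathcal X}.\tag{5}
$$

*The induction.* We claim that, for $0\le k\le n$,

$$
\|T^{k-1}-Q^\star\|_{\rm sp}\le H+k\xi\qquad\text{and}\qquad\|d^k\|_{\rm sp}\le\frac{4n\xi}{k+2}.\tag{6}
$$

Since (2) gives $2H\le n\xi$, the first bound implies

$$
\|T^{k-1}\|_{\rm sp}\le2H+k\xi\le2n\xi .\tag{7}
$$

For $k=0$, the claim follows from $T^{-1}=\mathbf T0$, (5), and $d^0=0$. Suppose that it holds for some $k<n$.

The point $Q^k$ is a convex combination of $0$ and $T^{k-1}$, and both are within $H+k\xi$ of $Q^\star$ in span. By (3) and (5),

$$
\|T^k-Q^\star\|_{\rm sp}\le\xi+\|Q^k-Q^\star\|_{\rm sp}\le H+(k+1)\xi .
$$

Next, substituting $T^k=T^{k-1}+D^k$ into the definition of $Q^{k+1}$ gives

$$
Q^{k+1}-Q^k=\frac{k+1}{k+3}D^k+\frac{2}{(k+2)(k+3)}T^{k-1}.
$$

By (1), (3), and (7),

$$
\|d^{k+1}\|_{\rm sp}\le\|Q^{k+1}-Q^k\|_{\rm sp}\le\frac{k+1}{k+3}\cdot\frac{4n\xi}{k+2}+\frac{4n\xi}{(k+2)(k+3)}=\frac{4n\xi}{k+3}.
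$$

This proves (6).

*Accuracy.* We have $\mathbf TQ^n-Q^n=(\mathbf TQ^n-T^n)+D^n+\frac2{n+2}T^{n-1}$. By (3), (6), and (7),

$$
\|\mathbf TQ^n-Q^n\|_{\rm sp}\le\xi+4\xi+4\xi=9\xi .\tag{8}
$$

On $\mathcal R$, the policy $\hat\pi$ mixes the greedy policy with the uniform one, and the uniform weight is at most $|\mathcal A|\xi C\le\xi/(\|Q^n\|_\infty+1)$. Changing the action changes $Q^n$ by at most $2\|Q^n\|_\infty$. Hence Lemma 3.1 applies with $\zeta=2\xi$, and

$$
\|J^\star-J^{\hat\pi}\|_\infty\le11\xi<\varepsilon .
$$

*Sample count.* By (6) and the definition of $m_k$,

$$
\sum_{k=0}^n(m_k-1)\le\sum_{k=0}^n\frac{\eta c_k\|d^k\|_{\rm sp}^2}{\xi^2}\le80\eta n^2\sum_{k=0}^n\frac{\ln^2(k+2)}{k+2}\le80\eta n^2\ln^3(n+2).
$$

Stage 1 uses $n_{\rm esc}+n_{\rm rec}+1$ transitions. Round $k$ uses

$$
t_k+1\le\big(e^2(\ln N+e)\mu(m_k)+2\big)L\le9(\ln N+e)L\Big(t_{\rm cov}+\frac{m_k-1}{d_{\min}}\Big).
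$$

Summing over $k$ gives (4). Finally, $H/\varepsilon\ge1$ implies $n\le33H/\varepsilon$, which gives the stated order. ∎
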